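# The Communication Exponent of Gaussian Vector Sources, up to a Universal Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe unlimited i.i.d. samples of jointly Gaussian vectors and test between two cross-covariance matrices. The marginals are the same under both hypotheses, and the joint law under the alternative is nonsingular. For every such source, in any dimension, we determine the one-way Stein exponent per communicated nat to within a factor of $2\sqrt2$. We also show that a single operator norm determines the exponent to within a factor of 8, with or without interaction. Finally, we consider testing the phase of a complex correlation at high signal-to-noise ratio and small angle. There, sending the index of the maximum of a *polynomial* statistic beats the known quantization and binning exponents for every Gaussian test channel, and is asymptotically within 9% of the one-way optimum.

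## I. INTRODUCTION

In distributed hypothesis testing [2], an encoder observes $X^k$ and sends one of at most $e^n$ messages to a decoder. The decoder observes $Y^k$ and decides between $H_0$ and $H_1$. Let $p(\epsilon,n,k)$ be the least error probability under $H_1$ among codes whose error probability under $H_0$ is at most $\epsilon$. Kochman and Wang [1] proposed to treat samples as free and to study the *communication exponent*

$$E_c=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}-\frac1n\log\inf_k p(\epsilon,n,k).\tag{1}$$

We define $E_{\rm int}\ge E_c$ in the same way for interactive protocols with at most $e^n$ transcripts and any number of rounds. Our upper bounds also hold with $\limsup$ in (1).

For scalar Gaussian sources, [1] shows that Gaussian quantization in the style of Han [3] gives the same exponent as the index-of-maximum method of Hadar and Shayevitz [10]. The agreement persists after adding the binning of Shimokawa, Han and Amari (SHA) [4]. The SHA decoding rule was later improved in [5].

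On the converse side, there are scalar Gaussian bounds [6], [8], [12], and exact results for special classes of vector Gaussian sources [7]. For finite alphabets, a general single-letter converse is given in [9, Thm. 5]. To our knowledge, no previous upper and lower bounds are within a bounded factor of each other for all Gaussian vector sources. We give such bounds here.

The pairs $(X,Y)\in\mathbb R^d\times\mathbb R^m$ are i.i.d. and jointly Gaussian. A finite exponent requires equal marginals [1], so we take $X$ and $Y$ to be standard. Under $H_i$,

$$\mathbb E_i[YX^T]=A_i,\qquad \|A_0\|\le1,\quad \|A_1\|<1,\quad A_0\ne A_1,\tag{2}$$

where $\|\cdot\|$ is the operator norm. We assume (2) throughout. Put

$$\Delta=A_0-A_1,\quad \Sigma=I-A_1A_1^T,\quad \tilde\Sigma=I-A_1^TA_1,\quad K=\Delta^T\Sigma^{-1}\Delta,$$

$$\kappa=\|\Sigma^{-1/2}\Delta\tilde\Sigma^{-1/2}\|.$$

**Theorem 1.** *For every source (2),*

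$$\frac{\kappa^2}{1+2\kappa}\le E_c\le E_{\rm int}\le\min\{4\kappa^2,\,2\kappa\}.\tag{3}$$

The two ends of (3) differ by a factor of at most 8. Thus interaction increases the exponent by at most this factor, whatever the dimensions. The exponent is of order $\kappa^2$ for close hypotheses and of order $\kappa$ for distant ones.

For one-way codes we can say more. For $\lambda\ge0$ let $B_i(\lambda)=A_i^T(I+\lambda\Sigma)^{-1}A_i$, and define

$$E_{\rm lin}=\sup_{u,\lambda,\mu}\ \frac{(1+\lambda+\mu)\,u^TKu}{u^T\big[K+\lambda(I-B_1(\lambda))+(1+\mu)(I-B_0(\mu))\big]u},\tag{4}$$

where $\lambda,\mu\ge0$ and $u$ ranges over unit vectors with $u^TKu>0$.

**Theorem 2.** *For every source (2),*

$$E_{\rm lin}\le E_c\le2\sqrt2\,E_{\rm lin}.\tag{5}$$

*If $E_{\rm lin}<1$, then also $E_c\le E_{\rm lin}/(1-E_{\rm lin})$.*

The exponent $E_{\rm lin}$ is achieved by binning the index of the maximum of a linear statistic. One might expect the gap in (5) to be only a weakness of the converse. It is not, even in dimension two. Consider the *phase problem*

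$$A_1=\rho I_2,\qquad A_0=\rho R_\theta,\qquad 0<\rho<1,\quad 0<\theta\le\pi,\tag{6}$$

where $R_\theta$ is rotation by $\theta$. Write $\sigma=\rho^2/(1-\rho^2)$.

**Theorem 3.** *For the phase problem,*

$$\sup_{\nu\in\{1,2,\dots\}}\frac{4\rho^{2\nu}\sin^2(\nu\theta/2)}{1-\rho^{2\nu}}\le E_c\le\frac\pi2\,\sigma\theta.\tag{7}$$

*If $\theta\le1/12$, the exponents of [3], [4], [5], evaluated with any jointly Gaussian test channel at any rate $R$, are at most $(1+\sigma\theta)R$.*

As $\rho\to1$ and then $\theta\to0$, the lower bound in (7) is at least $(1.449-o(1))\sigma\theta$. The upper bound is less than $1.571\,\sigma\theta$. So Gaussian test channels are strictly suboptimal in these schemes, although the source is Gaussian. We do not determine $E_c$ exactly for general sources.

Section II contains two interpolation lemmas. Section III proves the lower bounds in Theorems 1 and 2. Section IV presents the nonlinear scheme and compares it with Gaussian quantization. Section V proves the upper bounds and discusses their sharpness.

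## II. PRELIMINARIES: GAUSSIAN INTERPOLATION

We write $\preceq$ for the positive semidefinite order and $|\cdot|$ for the Euclidean norm. The letter $Z$ denotes an independent standard Gaussian vector.

Call a positive function *regular* if it is smooth, bounded above and away from zero, and has bounded derivatives. Every bounded nonnegative measurable function is a bounded almost-everywhere limit of regular ones.

Let $C(t)\succeq0$ be a continuous, piecewise $C^1$ path of covariances, and let $F_t$ be smooth and bounded with bounded derivatives. The standard Gaussian interpolation formula is

$$\frac d{dt}\mathbb E_{N(0,C(t))}F_t=\mathbb E_{N(0,C(t))}\Big[\partial_tF_t+\tfrac12\operatorname{tr}(\dot C\,\nabla^2F_t)\Big].\tag{8}$$

Singular covariances are allowed: add $\delta I$, integrate over $t$, and let $\delta\downarrow0$.

**Product sets.** The first lemma compares the probabilities of a product set under two Gaussian laws.

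**Lemma 1.** *Let $P,Q$ be centered Gaussian laws on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_r}$ whose covariances $C_0,C_1$ have identity diagonal blocks. Suppose that $b\ge0$ and a block-diagonal matrix $D$ satisfy*

$$0\preceq D\preceq C_1,\qquad C_0-C_1\preceq bD.$$

*Then $Q(\mathcal A)\ge P(\mathcal A)^{1+b}$ for every measurable product set $\mathcal A$.*

*Proof.* Let $q=1/(1+b)$ and let $f_1,\dots,f_r$ be regular. Define

$$g_{j,t}(x_j)=\mathbb Ef_j\big(x_j+\sqrt{1-t}\,D_j^{1/2}Z\big),\qquad F_t=\prod_jg_{j,t}^{\,q},\qquad C(t)=(1-t)(C_1-D)+tC_0.$$

With $w=(\nabla\log g_{j,t})_j$ and $H=\operatorname{diag}(\nabla^2\log g_{j,t})$, we have

$$\partial_tF_t=-\tfrac q2F_t\big(\operatorname{tr}DH+w^TDw\big),\qquad \nabla^2F_t=F_t\big(q^2ww^T+qH\big).$$

The matrix $\dot C=C_0-C_1+D$ has the same diagonal blocks as $D$, so the terms containing $H$ cancel in (8). Hence

$$\frac d{dt}\mathbb EF_t=\frac q2\,\mathbb E\big[F_t\,w^T(q\dot C-D)w\big]\le0.$$

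By this and Jensen's inequality,

$$\mathbb E_P\prod_jf_j^q\le\mathbb E_{N(0,C_1-D)}\prod_jg_{j,0}^{\,q}\le\Big(\mathbb E_Q\prod_jf_j\Big)^q.$$

Let the $f_j$ tend to indicators. ∎

This heat-flow method is well established. The case $C_1=D=I$ follows from Chen, Dafnis and Paouris [13]. Ivanisvili and Kalantzopoulos [14, Thm. 9] cover the case where $Q$ arises from $P$ by scalar Ornstein–Uhlenbeck noise on each block, with $D$ the noise covariance.

**Paths between the hypotheses.** Let $f$ and $e^\psi$ be regular, with $\mathbb Ef(X)=1$. Put $\operatorname{Ent}f=\mathbb E[f(X)\log f(X)]$ and

$$\mathcal J(f,\psi)=\mathbb E_0[f(X)\psi(Y)]-\mathbb E\big[f(X)\log\mathbb E_1(e^{\psi(Y)}\mid X)\big].$$

For $0\preceq\Gamma\preceq I$, write $X=X'+X''$ with independent centered Gaussian summands of covariances $\Gamma$ and $I-\Gamma$. Define

$$f_\Gamma(x)=\mathbb Ef(x+X''),\qquad M(\Gamma)=\frac12\,\mathbb E\,\frac{\nabla f_\Gamma(X')\nabla f_\Gamma(X')^T}{f_\Gamma(X')}\succeq0.$$

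Let $S_t=I-(1-t)\Sigma$. A continuous, piecewise $C^1$ path $(L_t,\Gamma_t)$, $t\in[0,1]$, is *admissible* if $L_0=A_1$, $L_1=A_0$, $\Gamma_t\preceq I$, and

$$\begin{pmatrix}\Gamma_t&L_t^T\\L_t&S_t\end{pmatrix}\succeq0.\tag{9}$$

**Lemma 2.**

*(a) For $0\preceq\Gamma\preceq I$,*
$$\int_0^1\operatorname{tr}\big[(I-\Gamma)\,M(I-s(I-\Gamma))\big]\,ds\le\operatorname{Ent}f.$$

*(b) For every admissible path,*
$$\mathcal J(f,\psi)\le\int_0^1\operatorname{tr}\big[\dot L_t^T\Sigma^{-1}\dot L_t\,M(\Gamma_t)\big]\,dt.$$

*(c) Suppose that, for every $k$, the $k$-sample source $(I_k\otimes A_0,I_k\otimes A_1)$ satisfies $\mathcal J(f,\psi)\le c\operatorname{Ent}f$ for all such $f,\psi$. Then $E_c\le c$.*

*Proof.* (a) Let $G(\Gamma)=\mathbb E[f_\Gamma(X')\log f_\Gamma(X')]$. Along a segment of matrices $\Gamma$ we have $\dot f_\Gamma=-\frac12\operatorname{tr}(\dot\Gamma\nabla^2f_\Gamma)$, so (8) gives $\dot G=\operatorname{tr}(\dot\Gamma M)$. The integral is therefore $G(I)-G(\Gamma)$. Here $G(I)=\operatorname{Ent}f$, and $G(\Gamma)\ge0$ by Jensen's inequality.

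(b) The function $\psi_t(v)=\log\mathbb E\exp\psi(v+\sqrt{1-t}\,\Sigma^{1/2}Z)$ satisfies

$$\partial_t\psi_t=-\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi_t)-\tfrac12\nabla\psi_t^T\Sigma\nabla\psi_t.$$

Let $V_t$ be jointly Gaussian with $X$, with covariance $S_t$ and $\mathbb E[V_tX^T]=L_t$. Then $V_0=A_1X$, and $(X,V_1)$ has the law of $(X,Y)$ under $H_0$. Thus $\mathcal J$ is the increment of $\mathbb E[f(X)\psi_t(V_t)]$ over $[0,1]$. Since $\dot S_t=\Sigma$, formula (8) gives

$$\frac d{dt}\mathbb E[f(X)\psi_t(V_t)]=\mathbb E\Big[\nabla\psi_t^T\dot L_t\nabla f(X)-\tfrac12f(X)\nabla\psi_t^T\Sigma\nabla\psi_t\Big].$$

For fixed $t$, realize $X=X'+X''$, where $(X',V_t)$ has covariance (9) and $X''$ is independent of this pair. Averaging over $X''$ replaces $f(X)$ by $f_{\Gamma_t}(X')$, and likewise for the gradient. Completing the square in $\nabla\psi_t$ gives the claimed integrand.

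(c) Take a code with error probabilities at most $\epsilon$ under $H_0$ and $p$ under $H_1$. Let message $w$ have encoding set $\mathcal A_w$ and acceptance set $\mathcal B_w$. By approximation, the assumed inequality applies to $f=1_{\mathcal A_w}/\Pr(\mathcal A_w)$ and $\psi=T1_{\mathcal B_w}$, for any $T\ge0$. Averaging over $w$ and using Jensen's inequality gives

$$T(1-\epsilon)-\log(1+e^Tp)\le cn.$$

In particular $p>0$, and $e^T=1/p$ gives $(1-\epsilon)\log(1/p)\le cn+\log2$. ∎

Part (a) is a matrix form of de Bruijn's identity. Part (b) is in the spirit of the Hamilton–Jacobi approach to transport inequalities [15]. Our bounds come from the choice of path.

## III. INDEX OF MAXIMUM WITH BINNING

### A. Checking the Bin at Both Terminals

We start from the binned index-of-maximum scheme of [1], with the decoder threshold of [5]. We add a matching check at the encoder. It prevents a large $X$-sample elsewhere in the bin from producing a misleading $Y$-sample.

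Fix a unit vector $u$ with $u^TKu>0$, a number $h\in[0,1)$, and $\delta>0$. Let $\ell\to\infty$ and $k=\lceil e^\ell\rceil$. Divide the indices into bins of size $\lceil e^{h\ell}\rceil$, the last possibly smaller. Write $(x_j,y_j)=(X_j,Y_j)/\sqrt{2\ell}$.

- **Encoder:** Find $J=\arg\max_ju^Tx_j$. Check that $|x_J-u|\le\delta$, and that $|x_i|^2\le h+\delta$ for every other $i$ in the bin of $J$. If both hold, send the bin index. Otherwise send a rejection symbol.
- **Decoder:** Declare $H_0$ exactly when a bin index is received, some $i$ in that bin has $|y_i-A_0u|\le\delta$, and every other $j$ in that bin has $|y_j|^2\le h+\delta$.

The message length is $n=(1-h)\ell+O(1)$.

Under $H_0$, we have $x_J\to u$ and $y_J\to A_0u$ in probability. For $i\ne j$, the event $J=j$ implies that $j$ is the maximizer among the indices other than $i$. The latter event is independent of sample $i$, so

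$$\Pr\{J=j,\ \max(|x_i|^2,|y_i|^2)>h+\delta\}\le\frac{e^{-(h+\delta)\ell+o(\ell)}}{k-1}.$$

At most $ke^{h\ell}$ ordered pairs share a bin. Hence the error probability under $H_0$ vanishes.

Under $H_1$, the density of $(x_j,y_j)$ is $\exp\{-\ell\,\mathcal I(x,y)+O(\log\ell)\}$, where

$$\mathcal I(x,y)=|x|^2+(y-A_1x)^T\Sigma^{-1}(y-A_1x).$$

There are two ways to accept. We apply the union bound to each, normalize exponents by $\ell$, and let $\delta\downarrow0$ at the end.

1. *The decoder's index $i$ equals $J$.* Then some sample is near $(u,A_0u)$. The exponent is at least $\mathcal I(u,A_0u)-1=u^TKu$.

2. *The decoder's index differs from $J$.* Then two distinct samples in one bin satisfy the constraints of both terminals. The exponent is at least
$$\min_{|y|^2\le h}\mathcal I(u,y)+\min_{|x|^2\le h}\mathcal I(x,A_0u)-1-h.\tag{10}$$

For $\lambda,\mu\ge0$, unconstrained quadratic minimization gives

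$$\min_y\{\mathcal I(u,y)+\lambda|y|^2\}=1+\lambda u^TB_1(\lambda)u,$$
$$\min_x\{\mathcal I(x,A_0u)+\mu|x|^2\}=(1+\mu)u^TB_0(\mu)u.$$

Therefore (10) is at least $u^T[\lambda B_1(\lambda)+(1+\mu)B_0(\mu)]u-(1+\lambda+\mu)h$. This equals $u^TKu$ at

$$h^*=\frac{u^T[\lambda B_1(\lambda)+(1+\mu)B_0(\mu)-K]u}{1+\lambda+\mu}<1.$$

Take $h=\max\{h^*,0\}$. If $h=0$, the bins are singletons and the second event cannot occur. In either case

$$E_c\ge\frac{u^TKu}{1-h}\ge\frac{u^TKu}{1-h^*},$$

which is the ratio in (4). This proves $E_c\ge E_{\rm lin}$.

### B. A Closed-Form Exponent

Choose $u$ with $u^TKu=\kappa^2a$, where $a=u^T\tilde\Sigma u$. We have

$$I-B_1(\lambda)=(1+\lambda)\tilde\Sigma(I+\lambda\tilde\Sigma)^{-1}\preceq(1+\lambda)\tilde\Sigma.$$

Since $A_1^T\Sigma A_1\preceq\tilde\Sigma$, the Cauchy–Schwarz inequality gives

$$1-|A_0u|^2\le a-2(A_1u)^T\Delta u\le a+2\sqrt{a\,u^TKu}=(1+2\kappa)a.$$

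Taking $\lambda=\kappa$ and $\mu=0$ in (4) yields

$$E_{\rm lin}\ge\frac{(1+\kappa)\kappa^2}{\kappa^2+\kappa(1+\kappa)+1+2\kappa}=\frac{\kappa^2}{1+2\kappa}.$$

This is the lower bound in Theorem 1.

## IV. IMPROVEMENT BY NONLINEAR STATISTICS

This section concerns the phase problem (6).

### A. Exponent via Powers of the Samples

Identify $(x_1,x_2)$ with $(x_1+\mathrm ix_2)/\sqrt2$. Under $H_i$ we then have $Y=a_iX+\sqrt{1-\rho^2}\,Z$, with $a_0=\rho e^{\mathrm i\theta}$ and $a_1=\rho$. Circular symmetry of $Z$ gives $\mathbb E_i[Y^\nu\mid X]=a_i^\nu X^\nu$.

It follows that $F=X^\nu/\sqrt{\nu!}$ and $G=Y^\nu/\sqrt{\nu!}$ have mean zero and variance one, and

$$\mathbb EF^2=\mathbb EG^2=\mathbb E_i[FG]=0,\qquad \mathbb E_i[G\bar F]=a_i^\nu.$$

Let each terminal form normalized sums of its statistic over long blocks. By the central limit theorem, the sums converge in law to the source (6) with parameters $(\rho^\nu,\nu\theta)$. A similar reduction, from binary to Gaussian samples, is used in [11].

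Apply the scheme of Section III with $h=0$ to these sums. For fixed $\ell$, its acceptance region has a boundary of probability zero under both limiting laws. Both error probabilities therefore converge to their Gaussian values as the blocks grow. Longer blocks cost no communication, so

$$E_c\ge\frac{|a_0^\nu-a_1^\nu|^2}{1-\rho^{2\nu}}.$$

This is the lower bound in (7). As $\rho\to1$, its ratio to $\sigma\theta$ tends to $2\sin^2x/x$, where $x=\nu\theta/2$. For small $\theta$ we can take $x$ near $1.1656$, where this function exceeds $1.449$.

The gain has a simple source. Taking the power $\nu$ multiplies the squared angle by $\nu^2$, but multiplies the noise variance only by about $\nu$. Hermite polynomials were used earlier, in a different way, to improve on Gaussian inputs in channel coding [16].

### B. Gaussian Test Channels

Let $U$ be jointly Gaussian with $X$, with $I(U;X)<\infty$. Let $P$ and $Q$ be the laws of the Markov chain $U-X-Y$ under $H_0$ and $H_1$. Below, $\tilde P$ ranges over laws with $\tilde P_{UX}=P_{UX}$ and $\tilde P_Y=P_Y$. Define

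$$E_0=\inf\{D(\tilde P\|Q):\tilde P_{UY}=P_{UY}\},$$
$$E_1=R-I_P(U;X|Y)+\inf\{D(\tilde P\|Q):I_{\tilde P}(U;Y)\le I(U;X)-R\}.$$

Han's exponent is $E_0$, for $R\ge I(U;X)$. For $I_P(U;X|Y)<R<I(U;X)$, the exponent of [5] is $\min\{E_0,E_1\}$, which is at least the SHA exponent. We show that these are at most $(1+\sigma\theta)R$ when $\theta\le1/12$.

Let $\hat X=\mathbb E[X|U]$ have covariance $C$, with eigenvalues $c_1,c_2<1$. Write $X=\hat X+(I-C)^{1/2}Z$. For a matrix $T$ with $\|T\|\le1$, let $\tilde P_T$ be the law under which

$$Y=\rho\big[T\hat X+(I-TCT^T)^{1/2}Z\big]+\sqrt{1-\rho^2}\,Z',$$

where $Z'$ is standard and independent of $(U,X)$. This law has the required marginals, and

$$\frac2\sigma D(\tilde P_T\|Q)=\mathbb E|(T-I)\hat X|^2+\big\|(I-TCT^T)^{1/2}-(I-C)^{1/2}\big\|_F^2.\tag{11}$$

The choice $T=R_\theta$ is feasible for $E_0$. It makes (11) equal to

$$4\sin^2(\theta/2)\operatorname{tr}C+2\sin^2\theta\,\big(\sqrt{1-c_1}-\sqrt{1-c_2}\big)^2\le3\theta^2\operatorname{tr}C.$$

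So $E_0\le\sigma\theta R$ whenever $R\ge\frac32\theta\operatorname{tr}C$.

Otherwise $R<\frac32\theta\operatorname{tr}C<\frac12\operatorname{tr}C\le I(U;X)$. Choose $s\in(0,1)$ such that

$$r_1+r_2=R,\qquad r_j=\frac12\log\frac{1-s^2c_j}{1-c_j}.$$

Then $T=sI$ is feasible for $E_1$, because it gives $I(U;Y)\le-\frac12\sum_j\log(1-s^2c_j)=I(U;X)-R$.

Put $\delta=1-s^2$. The inequality $\log x\ge1-1/x$ gives $\delta c_j\le2r_j(1-s^2c_j)$. In particular, $\delta\le2R/\operatorname{tr}C\le3\theta\le1/4$. Using also $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$, we bound (11) by

$$\sum_j\delta r_j\Big[\frac{2(1-s^2c_j)}{(1+s)^2}+\frac{c_j}2\Big].$$

The bracket is affine in $c_j$. For $s^2\ge3/4$ it is below $2/3$ at both $c_j=0$ and $c_j=1$. Hence (11) is at most $2\theta R$, and $E_1\le(1+\sigma\theta)R$. This proves the last statement of Theorem 3.

## V. UPPER BOUNDS AND COMPARISON

All matrix conditions below are preserved when each matrix is replaced by its Kronecker product with $I_k$. We therefore verify them for one sample.

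### A. Interactive Protocols

Let $C_i$ be the covariance of $(X,Y)$ under $H_i$, and put $D=\frac12\operatorname{diag}(\tilde\Sigma,\Sigma)$. Then

$$C_1-D=\frac12\begin{pmatrix}I\\A_1\end{pmatrix}\begin{pmatrix}I\\A_1\end{pmatrix}^T+\frac12\begin{pmatrix}A_1^T\\I\end{pmatrix}\begin{pmatrix}A_1^T\\I\end{pmatrix}^T\succeq0.$$

Also $2v^T\Delta u\le\kappa(u^T\tilde\Sigma u+v^T\Sigma v)$ for all $u,v$, which says that $C_0-C_1\preceq2\kappa D$. Thus Lemma 1 applies with $b=2\kappa$.

The acceptance region of a protocol is a disjoint union of at most $e^n$ product sets, one for each transcript. Summing Lemma 1 over these sets and using convexity, the error probability under $H_1$ satisfies

$$p\ge(1-\epsilon)^{1+2\kappa}e^{-2\kappa n}\tag{12}$$

for all $\epsilon,n,k$. Hence $E_{\rm int}\le2\kappa$.

It remains to prove $E_{\rm int}\le4\kappa^2$ when $2\kappa\le1$. We use the following result of Hadar, Liu, Polyanskiy and Shayevitz [11, Eq. (10) and Thms. 4–5]. For i.i.d. standard scalar Gaussian pairs of correlation $r$, the transcript $\Pi$ of any interactive protocol, possibly with private randomness, satisfies

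$$D(P^r_\Pi\|P^0_\Pi)\le r^2H_{P^r}(\Pi).\tag{13}$$

We reduce to (13) by a matrix version of their common-randomness argument. Write

$$(X,Y)=N+D^{1/2}(X',Y'),$$

where $N$ is centered Gaussian with covariance $C_1-D$ and is independent of $(X',Y')$. The vectors $X'$ and $Y'$ are standard. They are independent under $H_1$, and have cross-covariance $2\kappa B$ under $H_0$, where

$$B=\kappa^{-1}\Sigma^{-1/2}\Delta\tilde\Sigma^{-1/2},\qquad\|B\|=1.$$

Let $(X',Y'')$ consist of $d$ independent scalar pairs, of correlation $2\kappa$ under $H_0$ and $0$ under $H_1$. The decoder can generate $Y'=BY''+(I-BB^T)^{1/2}Z$ privately.

Now append the decision to the transcript, and apply (13) conditionally on all samples of $N$. Averaging and data processing give

$$(1-\epsilon)\log(1/p)\le4\kappa^2(n+\log2)+\log2.$$

This completes the proof of Theorem 1. ∎

### B. One-Way Codes

We apply Lemma 2 to a path that first weakens the correlation and then restores it.

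**Lemma 3.** *Let $c>0$, $\tau\in(0,1]$ and $\bar A=(1-\tau)A_1+\tau A_0$. If*

$$\frac Kc+\bar A^T\big(I+(1-\tau)(c\tau-1)\Sigma\big)^{-1}\bar A\preceq I,\tag{14}$$

*then $E_c\le c$.*

*Proof.* Put $b=c\tau(1-\tau)$. The matrix inverted in (14) is $W=S_\tau+b\Sigma\succ0$. Define

$$L=S_\tau W^{-1}\bar A,\qquad\Gamma=L^TS_\tau^{-1}L,\qquad K'=K+cb\,\bar A^TW^{-1}\Sigma W^{-1}\bar A.$$

Then $K'+c\Gamma=K+c\bar A^TW^{-1}\bar A$. So (14) says that $K'\preceq c(I-\Gamma)$, and in particular $\Gamma\preceq I$.

Join $(A_1,I)$, $(L,\Gamma)$ and $(A_0,I)$ by straight segments, at times $0$, $\tau$ and $1$. If $\tau=1$, then $L=A_0$, and we omit the second segment and its term below. Condition (9) holds at the vertices. It holds between them because $S_t$ is affine in $t$.

Since $\bar A-L=b\Sigma W^{-1}\bar A$, expansion gives

$$\frac{(L-A_1)^T\Sigma^{-1}(L-A_1)}{\tau}+\frac{(A_0-L)^T\Sigma^{-1}(A_0-L)}{1-\tau}=K'.$$

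Both segments traverse the same matrices $\Gamma_t$. Lemma 2(b) and (a) therefore give

$$\mathcal J(f,\psi)\le\int_0^1\operatorname{tr}\big[K'M(I-s(I-\Gamma))\big]\,ds\le c\operatorname{Ent}f.$$

Apply Lemma 2(c). ∎

*Proof of Theorem 2.* The lower bound was proved in Section III. Let $\eta=E_{\rm lin}$, which is positive and, by Theorem 1, finite. For $\lambda,\mu\ge0$, put $\Lambda=1+\lambda+\mu$ and $\tau=(1+\mu)/\Lambda$. Definition (4) implies

$$\Big(\frac1\eta-\frac1\Lambda\Big)K+(1-\tau)B_1(\lambda)+\tau B_0(\mu)\preceq I.$$

The map $(A,W)\mapsto A^TW^{-1}A$ is jointly matrix convex for $W\succ0$. Hence

$$\Big(\frac1\eta-\frac1\Lambda\Big)K+\bar A^T\big(I+((1-\tau)\lambda+\tau\mu)\Sigma\big)^{-1}\bar A\preceq I.\tag{15}$$

We derive (14) from (15) in three ranges.

1. *$\eta<1$.* Take $\lambda=\mu=0$. Then (15) is (14) with $\tau=1$ and $c=\eta/(1-\eta)$. This proves the last claim of the theorem. It also gives $c\le2\eta$ when $\eta\le1/2$.

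2. *$1/2<\eta<1$.* Let $\Lambda>1$ solve $\Lambda^2=\eta(1+\Lambda)$, and take $\lambda=\Lambda-1$ and $\mu=0$. Then (15) is (14) with $\tau=1/\Lambda$ and $c=\Lambda^2$. Since $\Lambda<(1+\sqrt5)/2$, we have $c=\eta(1+\Lambda)<2\sqrt2\,\eta$.

3. *$\eta\ge1$.* Take $\lambda=\eta$ and $\mu=\eta-1$, so that $\tau=1/2$. Then (15) reads
$$\frac K{2\eta}+\bar A^T\big(I+(\eta-\tfrac12)\Sigma\big)^{-1}\bar A\preceq I.$$
Averaging (9) at the endpoints $(A_1,I)$ and $(A_0,I)$ and taking a Schur complement gives
$$\bar A^T(I-\tfrac12\Sigma)^{-1}\bar A\preceq I.$$
Combine these two inequalities with weights $1/\sqrt2$ and $1-1/\sqrt2$. Convexity yields
$$\frac K{2\sqrt2\,\eta}+\bar A^T\Big(I+\big(\tfrac\eta{\sqrt2}-\tfrac12\big)\Sigma\Big)^{-1}\bar A\preceq I,$$
which is (14) with $c=2\sqrt2\,\eta$. ∎

### C. The Phase Problem

To prove the upper bound in (7), we average Lemma 2(b) over great circles. This is the averaging idea behind Pu's inequality [17].

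Let $\alpha\in(0,\pi/2)$ be random, with $\cos\alpha$ uniform on $(0,1)$. Consider the half circle

$$(\cos\pi t,\ \sin\pi t\cos\alpha,\ \sin\pi t\sin\alpha),\qquad 0\le t\le1.$$

Let $z_t$ be its height, $\varphi_t\in[0,\pi]$ its longitude, and $r_t=\operatorname{artanh}z_t$. The spherical metric is $(1-z^2)(dr^2+d\varphi^2)$ and the speed is $\pi$, so

$$\dot r_t^2+\dot\varphi_t^2=\frac{\pi^2}{1-z_t^2}.$$

If $t$ is uniform and independent of $\alpha$, then $z_t$ is uniform on $[0,1]$. Indeed, $z_t$ is the second coordinate of $(\sin\alpha\cos\pi t,\sin\alpha\sin\pi t,\cos\alpha)$, which is uniform on a quarter of the sphere.

With $\omega=\theta/\pi$, set

$$L_t=\rho e^{-\omega r_t}R_{\omega\varphi_t},\qquad\Gamma_t=e^{-2\omega r_t}I.$$

This path is admissible because $S_t\succeq\rho^2I$. Moreover,

$$\dot L_t^T\Sigma^{-1}\dot L_t=\frac{\sigma\theta^2e^{-2\omega r_t}}{1-z_t^2}\,I.$$

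Average Lemma 2(b) over $\alpha$ and use $dr=dz/(1-z^2)$. We obtain

$$\mathcal J(f,\psi)\le\sigma\theta^2\int_0^\infty e^{-2\omega r}\operatorname{tr}M(e^{-2\omega r}I)\,dr=\frac{\sigma\theta^2}{2\omega}\int_0^1\operatorname{tr}M(sI)\,ds\le\frac\pi2\,\sigma\theta\operatorname{Ent}f.$$

The last step is Lemma 2(a) with $\Gamma=0$. Lemma 2(c) completes the proof of Theorem 3. ∎

### D. Comparison

1. **The factor 8 is optimal for bounds that depend only on $\kappa$.** Take scalar sources with $A_1=\rho\in(0,1)$. The choices $A_0=1$ and $A_0=2\rho-1$ both have $\kappa=1/(1+\rho)$. For the first, (4) with $\lambda=\mu=0$ gives $E_c\ge1$. For the second, Lemma 3 with $\tau=1$ gives $E_c\le1/(4\rho(1+\rho))$, which tends to $1/8$ as $\rho\to1$.

2. **The factor $2\sqrt2$ in (5) cannot be replaced by $2.04$.** In the phase problem, put $v=1-\rho^2$ and $g(x)=vx^2/(1+vx)$, which is convex for $x\ge0$. With $\Lambda=1+\lambda+\mu$, the last two terms in the denominator of (4) sum to at least
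$$g(\lambda)+g(1+\mu)\ge2g(\Lambda/2)=\Lambda y,\qquad y=\frac{\Lambda v}{2+\Lambda v}.$$
Since $K\preceq(\theta^2/v)I$,
$$\frac1{E_{\rm lin}}\ge v\inf_{y>0}\Big(\frac1{2y}-\frac12+\frac y{\theta^2}\Big)=v\Big(\frac{\sqrt2}\theta-\frac12\Big).$$
As $\rho\to1$ and then $\theta\to0$, this and (7) give $E_c/E_{\rm lin}\ge1.449\sqrt2-o(1)$.

3. **Weakening the correlation along the path is essential.** The straight path, $\tau=1$ in Lemma 3, gives $E_c\le c$ whenever $K\preceq c(I-A_0^TA_0)$. This is the low-rate Gaussian counterpart of the single-letter converse [9, Thm. 5]. In the phase problem it gives only $E_c\le\kappa^2$, whereas $E_c$ is of order $\kappa$ for large $\kappa$.

4. **The theorems also bound the initial slope of the fixed-rate exponent $E(R)$.** A fixed-rate code is admissible in (1), so $E(R)\le E_cR$. Conversely, repeat a code with parameters $(\epsilon,n,k,p)$ on independent blocks and apply Stein's lemma to its decisions, as in [2]. Discarding samples if necessary, this gives
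$$\frac{E(R)}R\ge\frac{(1-\epsilon)\log(1/p)-\log2}{n}\qquad\text{for }R\le n/k.$$
Thus $E_c=\lim_{R\downarrow0}E(R)/R$, so equality holds in [1, Eq. (3)]. In the regime of Theorem 3, the nonlinear scheme therefore also beats the Gaussian test channels at all sufficiently small positive rates.
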